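\documentclass[11pt, a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{\textbf{A Short Computer-Free Proof of the Optimal \\ 14-Symbol Hybrid Basis for BCH-Algebras}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent We give a short proof of a theorem of Ramani and Kumar: together with the standard quasi-identity, the 14-symbol equation $((xy)z)((x(z0))y)=0$ defines the class of BCH-algebras, and no shorter equation does. The original argument takes its key derivation from Prover9 and its lower bound from an exhaustive Mace4 search. Here the derivation is a short list of explicit substitutions, and the lower bound follows from six fixed algebras, with no restriction on the number of variables. Every step can be checked by hand.
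\end{abstract}

\section{Introduction}
Short axiom systems are now usually found by machine. A theorem prover shows that a candidate axiom is strong enough, and countermodels eliminate the shorter candidates; the work of McCune et al.\ on Boolean algebra [1] is a well-known instance. Such a computation leaves the further task of explaining why the axiom works and why nothing shorter can.

We carry out this task for BCH-algebras, the generalization of BCK- and BCI-algebras due to Hu and Li [2]. They are defined by two equations and a quasi-identity. Equations alone cannot define them, since by Wro\'nski's theorem [3] a homomorphic image of a BCK-algebra can violate the quasi-identity. Ramani and Kumar [4] discovered that, if the quasi-identity is kept, one equation of 14 symbols can replace the other two axioms, and that 14 is the least possible length. Both halves of their proof depend on computation. The crucial identities $x((x0)0)=0$ and $((x0)0)x=0$ [4, Lemma 5] are taken from Prover9 output. Minimality is obtained by generating the shorter equations in up to three variables and finding a countermodel for each with Mace4. We know of no other proof of either half.

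The axiom and the results are theirs; the contribution of this paper is the proofs. For the equivalence, we show that a right factor $0$ can be deleted from either side of the relation $uv=0$, after which the standard axioms follow at once. For minimality, we show that a shorter axiom would have to take one particular shape, and we exclude that shape in three cases.

\section{Background and Notation}
All algebras have a binary operation $\ast$ and a constant $0$. Products are usually written by juxtaposition and associate to the left. A BCH-algebra is an algebra satisfying:
\begin{itemize}
    \item[\textbf{(B1)}] $xx = 0$
    \item[\textbf{(B2)}] $xy = 0$ and $yx = 0$ imply $x = y$
    \item[\textbf{(B3)}] $(xy)z = (xz)y$
\end{itemize}
The hybrid basis of [4] consists of B2 (also called A3 there) and:
\begin{itemize}
    \item[\textbf{(G)}] $((xy)z)((x(z0))y) = 0$
\end{itemize}

We abbreviate $u0$ to $u'$ and, as is customary for BCK-algebras, write $u\le v$ for $uv=0$. In particular, $u\le 0$ means $u'=0$. Axiom B2 says that $\le$ is antisymmetric; neither reflexivity nor transitivity is assumed. Axiom G becomes
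\[ G(x,y,z):\qquad (xy)z\le (xz')y. \]

\section{Proof of Axiomatic Equivalence}

\begin{theorem}
An algebra satisfies B1, B2 and B3 if and only if it satisfies G and B2.
\end{theorem}

\subsection{Direction 1: Standard Basis implies Axiom (G)}
Assume B1, B2 and B3. We need one standard fact.

\begin{lemma}\label{unit}
$x0=x$ for all $x$.
\end{lemma}
\begin{proof}
For every $x$ we have $(x0)x=(xx)0=00=0$. Put $u=x(x0)$. Then $u0=(x0)(x0)=0$, and so $0u=(u0)u=0$. By B2, $u=0$. Thus $x(x0)=0=(x0)x$, and B2 gives $x0=x$.
\end{proof}

\begin{proof}[Proof of Axiom (G)]
By Lemma \ref{unit} and B3, $(x(z0))y=(xy)z$. Now apply B1.
\end{proof}

\subsection{Direction 2: Hybrid Basis implies (B1) and (B3)}
Assume G and B2. The instance $G(t,0,t)$ reads $t't\le (tt')'$. If $t'=0$, then $tt'=t0=0$. Hence
\begin{equation}\label{null}
t'=0 \quad\text{implies}\quad 0t\le 0'.
\end{equation}

\begin{lemma}\label{zero}
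$0'=0$.
\end{lemma}
\begin{proof}
By $G(0,0,0')$, there is an element $b$ with $0'0'\le b$. Put $w=0'b$ and $t=w'$. Then $G(0',b,0)$ gives $t\le (0'0')b=0$, so $t'=0$. With $c=(0\,0')w$, we obtain in turn
\begin{align*}
G(w,0,t)&:\quad tt\le (wt')'=w''=0,\\
G(t,0,w)&:\quad 0w\le (tt)'=0,\\
G(0,w,0)&:\quad 0=(0w)'\le c,\\
G(0,0',w)&:\quad c\le (0t)0'=0,
\end{align*}
where the last equality is \eqref{null}. By B2, $c=0$, and so $c\le 0$ says that $0'=0$.
\end{proof}

From now on we use $0'=00=0$ without comment.

\begin{lemma}\label{kernel}
If $t'=0$, then $t=0$.
\end{lemma}
\begin{proof}
By \eqref{null}, $0t\le 0$. Then $G(0,t,0)$ gives $0=(0t)'\le 0t$, so $0t=0$ by B2. Since also $t0=0$, B2 gives $t=0$.
\end{proof}

\begin{lemma}\label{delete}
If $x'\le y$ or $x\le y'$, then $x\le y$.
\end{lemma}
\begin{proof}
If $x'\le y$, then $G(x,y,0)$ gives $(xy)'\le x'y=0$. Thus $(xy)''=0$, and $xy=0$ by two applications of Lemma \ref{kernel}.

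If $x\le y'$, then $G(x,0,y)$ gives $x'y\le (xy')'=0$. By Lemma \ref{kernel}, $x'y=0$, and the first case applies.
\end{proof}

\begin{proof}[Proof of B1 and B3]
The instance $G(x,0,0)$ reads $x''\le x''$. Deleting primes by Lemma \ref{delete}, we get
\[ x\le x,\qquad x'\le x,\qquad x\le x'. \]
The first relation is B1, and the other two give $x'=x$ by B2. Axiom G now reads $(xy)z\le (xz)y$. Interchanging $y$ and $z$ and applying B2 gives B3.
\end{proof}

\section{Proof of Strict Minimality}
A \emph{leaf} of a term is an occurrence of a variable or of $0$, and the \emph{head} is the leftmost leaf. As in [4], the length of an equation counts its leaves and its multiplications, but not the equality sign. An equation with $n$ leaves therefore has $2n-2$ symbols. Axiom G has eight leaves, and a shorter equation has at most seven.

\begin{theorem}\label{min}
No equation of fewer than 14 symbols, in any number of variables, defines the class of BCH-algebras together with B2.
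\end{theorem}

We test every equation against the same six algebras.

\medskip
\noindent\textbf{Soundness.} The following two algebras are BCH-algebras.
\begin{itemize}
\item $\mathbb Z$, with subtraction as the operation.

\item $H=\{0,1,2,3\}$, where $uv=0$ if $v\in\{u,u+1\}$ (ordinary addition), and $uv=u$ otherwise. Here $uu=0$, $u0=u$ and $0v=0$. If $uv=vu=0$, then either $u=v=0$, or both are nonzero and neither exceeds the other; so B2 holds. The product $(uv)w$ is $0$ if $v$ or $w$ lies in $\{u,u+1\}$, and is $u$ otherwise; so B3 holds. Note that a term has value $0$ in $H$ whenever its head does.
\end{itemize}

\noindent\textbf{Completeness.} The following four algebras satisfy B2 but are not BCH-algebras.
\begin{itemize}
\item $C=\{0,1\}$ with $uv=1$, and $L=\{0,1\}$ with $uv=u$. In both, B2 is immediate and B1 fails.

\item $M=\{0,1,2\}$ with $uv=(\lambda(u)+\rho(v))\bmod 2$, where $\lambda$ and $\rho$ fix $0$ and $1$, while $\lambda(2)=1$ and $\rho(2)=0$. Axiom B2 holds because $0\ast1=2\ast0=1\ast2=1$. Axiom B1 fails because $2\ast2=1$.

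\item $S$, the Steiner loop of order 10. It consists of the nine points of the affine plane $\mathbb F_3^2$ and an extra element $0$. We set $u0=0u=u$ and $uu=0$, and for distinct points $p,q$ we let $pq=-p-q$, the third point on their line. Axiom B2 holds because $uv=0$ only when $u=v$. Axiom B3 fails at $x=(0,0)$, $y=(1,0)$, $z=(0,1)$, where its sides are $(1,2)$ and $(2,1)$.
\end{itemize}

Each line together with $0$ is a Klein four-group, and any two elements of $S$ lie in such a subgroup. Consequently:
\begin{itemize}
\item[$(\dagger)$] A term in at most two variables, each occurring an even number of times, is identically $0$ in $S$.
\end{itemize}

Most of these algebras are familiar. Constant and projection operations are routine tests in searches for single axioms, and $S$ is a known countermodel for group axioms; see, for example, [5, Section 10]. The algebra $H$ comes from the usual construction of a BCK-algebra on a poset with a least element, applied to a relation that is not transitive.

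\begin{proof}[Proof of Theorem \ref{min}]
Suppose that an equation $s=t$ with at most seven leaves defines BCH-algebras together with B2. Then it holds in $\mathbb Z$ and $H$, and fails in each of $C$, $L$, $M$ and $S$.

\medskip
\noindent\emph{The leaves.} Since the equation fails in $C$, one side, say $t$, is a single leaf. Since it fails in $L$, the head of $s$ is a symbol different from $t$. If $t$ were a variable, setting it to $1$ and all other variables to $0$ would refute the equation in $H$. So $t$ is $0$, the head of $s$ is a variable $x$, and $s$ has at most six leaves.

Since $s=0$ holds in $\mathbb Z$, each variable occurs an even number of times. By $(\dagger)$, there are at least three variables. The leaves of $s$ are therefore exactly $x,x,y,y,z,z$.

\medskip
\noindent\emph{The shape.} Write $s=x\,t_1\cdots t_n$. Some $t_i$ has head $x$, since otherwise $x=1$, $y=z=0$ would give $s=1$ in $H$. Thus
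\[ s=x\,a_1\cdots a_k\,(x\,b_1\cdots b_m)\,a_{k+1}\cdots a_l, \]
where any of the three strings may be empty. Call the terms $a_i$ and $b_j$ the \emph{factors}. Their leaves, taken together, are $y,y,z,z$. Evaluating $s$ in $\mathbb Z$ shows that, identically in $y$ and $z$,
\begin{equation}\label{balance}
a_1+\dots+a_l=b_1+\dots+b_m \quad\text{in } \mathbb Z.
\end{equation}
There are between one and four factors. If there are three, then up to interchanging $y$ and $z$ they are $yy,z,z$ or $yz,y,z$, in some order. The following cases are therefore exhaustive.

\medskip
\noindent\emph{Case 1: there are four factors.} Each is a variable, and \eqref{balance} forces $m=2$. So both occurrences of $x$ are left arguments of products, while all occurrences of $y$ and $z$ are right arguments. In $M$, the value of $s$ is then $2\lambda(x)+2\rho(y)+2\rho(z)$ modulo $2$. Hence $s=0$ holds in $M$, a contradiction.

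\medskip
\noindent\emph{Case 2: there are at most two factors, or the factors are $yy,z,z$.} Assign values in $S$ to the variables. The factors take their values in a Klein four-group containing $y$ and $z$, and in that group their product is $yyzz=0$. So their list of values is $(0)$, $(u,u)$ or $(0,u,u)$, for some $u\in S$. Applying $(\dagger)$ to the resulting term in $x$ and $u$ gives $s=0$. Hence $s=0$ holds in $S$, a contradiction.

\medskip
\noindent\emph{Case 3: the factors are $yz,y,z$.} In \eqref{balance}, the factors $yz$ and $z$ must be on one side and $y$ on the other. Reordering by B3, we find that $H$ satisfies one of
\[ ((x(xy))(yz))z=0, \qquad (x((x(yz))z))y=0. \]
But in $H$ the first term has value $1$ at $(x,y,z)=(1,2,3)$, and the second has value $1$ at $(x,y,z)=(1,0,1)$. This contradiction completes the proof.
\end{proof}

\section{Conclusion}
Theorems 1 and 2 recover the whole of the result of Ramani and Kumar. In the presence of B2, the extra $0$ in G allows a right factor $0$ to be deleted from either side of $\le$, and this turns the instance $x''\le x''$ into B1. Every shorter equation either fails in $\mathbb Z$ or $H$, and so is unsound, or holds in one of $C$, $L$, $M$ and $S$, and so is too weak.

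\section{Data and Code Availability}
The proofs depend on no data or code.

\end{document}
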